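\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Pt}{\tilde{P}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Which Label Noise Can Be Removed?\\ The Noise Models that Admit Maximal Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

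\begin{abstract}
With two classes, every nondegenerate distribution of noisily labeled data has exactly one explanation from which no further noise can be removed, and this explanation can be learned without knowing the noise rates. Extensions to more classes rely on assumptions, such as anchor points, that rule out many observed distributions. We determine when such assumptions can be avoided.

For noise generated by any set of label transition rates, three properties turn out to be equivalent: the irreducible explanation is always unique, some discrimination rule is consistent for all irreducible distributions, and a universal and stable decontamination operator exists. They hold if and only if two integers attached to the noise model are equal.

We then consider any smooth family of transition matrices in which errors can lead from each label to every other. We prove that data can be cleaned in a way that is unaffected by such noise only if the transition matrix is known up to one noise level and one distribution of blind guesses, and we give the exact condition. Among connected mutual contamination models with more than one parameter, only binary ones allow this.
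\end{abstract}

\section{Introduction}

In classification with label noise, a pair $(X,Y)$ has distribution $P$ on $\sX\times\{1,\dots,L\}$, and the learner receives independent copies of $(X,\Yt)$, where
\[
\Pr(\Yt=i\mid Y=j,X)=T_{ij}.
\]
We view $P$ as the column vector of measures $P(X\in\cdot\,,Y=j)$, so that the observed distribution is
\begin{equation}\label{eq:model}
\Pt=TP .
\end{equation}
Both factors are unknown. All that is given is a set $\sT$ of possible transition matrices, the \emph{noise model}.

For $L=2$, \citet{bfhps} gave a complete theory. Every nondegenerate $\Pt$ has a unique factorization \eqref{eq:model} in which $\det T>0$ and $P$ is \emph{irreducible}, meaning that $P$ is not itself a noisy version of another distribution. This factorization removes as much noise as possible, is forced by four natural axioms, and can be estimated consistently. Its distinctive feature is that the identifying assumption excludes no observed distribution. We ask for which noise models a theory of this kind exists.

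Our first contribution, Theorem~\ref{thm:main}, is the answer for all models in which noise accumulates through transitions of prescribed types. Let $d$ be the number of parameters of the model. Let $h$ be the smallest size of a set of labels such that every type of transition can lead into that set. Always $d\ge h$.
\begin{itemize}
\item If $d=h$, the whole binary theory carries over: uniqueness, maximal denoising, the axiomatic characterization, universal consistency, and the rate of convergence.
\item If $d>h$, some observed distribution has a $(d-h)$-dimensional family of irreducible explanations, no two of which share a Bayes classifier. Moreover, two of the four axioms are already contradictory.
\end{itemize}
Unrestricted noise has $d-h=L(L-2)$, which vanishes only for two classes.

Our second contribution, Theorem~\ref{thm:rigid}, is a rigidity theorem for general smooth noise models. It does not mention irreducibility. We only ask for a way of cleaning a distribution whose output stays the same when noise from $\sT$ is added to its input. If errors can lead from each label to every other, this forces
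\[
T=e^{tQ}+v\one^\top\qquad\text{for all }T\in\sT,
\]
with one fixed rate matrix $Q$. The term $v\one^\top$ changes the distribution of labels that are assigned without regard to the true one. We determine exactly which $v$ are allowed.

Our third contribution, Theorem~\ref{thm:contam}, treats the mutual contamination formulation of \citet{bfhps}. There the binary case has no connected analogue with more than one parameter.

\subsection{Motivating Examples}\label{sec:ex}

An annotator may answer correctly with some probability and otherwise guess from an unknown distribution. This is the \emph{guessing model}
\begin{equation}\label{eq:guess}
T=(1-\one^\top c)I+c\one^\top,\qquad c\ge0,\quad \one^\top c<1 .
\end{equation}
For $L=2$ it consists of all transition matrices with positive determinant. An ordinal label may be \emph{censored}, so that $\Yt=\max(Y,Z)$ for an independent $Z$ of unknown distribution. Members of an \emph{outlier class} may be filed under the other classes in unknown proportions. Labels may be confused along the edges of a known graph, or may consist of several bits that are flipped independently. We will see that irreducibility suffices in the first three examples and, apart from special cases, fails in the last two.

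\subsection{Related Work}

Multiclass identifiability results usually leave the noise nearly unrestricted and strengthen the assumption on $P$. Examples are joint irreducibility \citep{bs14,kbs19}, anchor points \citep{patrini17}, and sufficiently scattered posteriors, under which $T$ is recovered by minimizing a volume \citep{li21}. \citet{dejuan26} give recent performance guarantees for estimating $T$. \citet{ks16} study decontamination operators for mixed membership and partial label models, and \citet{zhang21} order the factorizations of $\Pt$ by how clean they are. We use the geometric picture of nested simplices that is common in this literature. Our results show when some restriction on the observed distribution is unavoidable. We know of no earlier characterization of the noise models that need none.

Removing the largest feasible amount of noise from a monotone one-parameter family of channels is an established idea in discrete denoising \citep{gemelos06}. Models like \eqref{eq:guess} are used in crowdsourcing \citep{hovy13} and phylogenetics \citep{felsenstein81}, and resemble the common background noise of \citet{bs14}. \citet{sumner12} describe multiplicatively closed Markov models by Lie algebras, for a different purpose. Lemma~\ref{lem:lie} uses the maximal rank argument of control theory \citep{krener74}. Our estimator adapts the mixture proportion estimator of \citet{bls10}.

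\subsection{Notation and Basic Definitions}

Throughout, $L\ge2$ and $\sX$ is an infinite standard Borel space. We write $\Delta$ for the probability simplex in $\R^L$, $e_i$ for its vertices, and $\one$ for the vector of ones. Let $C(P)\subseteq\Delta$ be the closed convex hull of the essential range of the posterior $\eta(x)=(P(Y=j\mid X=x))_j$. All distributions are assumed \emph{nondegenerate}: their $L$ component measures are linearly independent, or equivalently $C(P)$ has positive volume. In particular, $TP=T'P$ implies $T=T'$.

A \emph{transition matrix} is an invertible nonnegative matrix with unit column sums. A \emph{noise model} is a set of transition matrices that is a union of continuously differentiable paths $\gamma:[0,1]\to\R^{L\times L}$ with $\gamma(0)=I$. Every convex set of transition matrices containing $I$ is an example.

A \emph{solution} for $\Pt$ is a pair $(T,P)$ satisfying \eqref{eq:model} with $T\in\sT$, and such a $T$ is \emph{feasible}. Feasibility means $C(\Pt)\subseteq T\Delta$, and so it implies
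\begin{equation}\label{eq:vol}
|\det T|\ \ge\ \vol C(\Pt)/\vol\Delta\ >\ 0 .
\end{equation}

\begin{defn}
A distribution $P$ is \emph{irreducible} if its only solution is $(I,P)$. A solution $(T,P)$ is irreducible if $P$ is.
\end{defn}

For the binary guessing model this is mutual irreducibility of the two class-conditional distributions. Any class of clean distributions that can explain every observed distribution must contain all irreducible ones, since nothing else explains them.

A \emph{rate matrix} $Q$ has nonnegative off-diagonal entries and zero column sums. Label $i$ is a \emph{target} of $Q$ if $Q_{ij}>0$ for some $j\ne i$. If $i$ is not a target, then $e_i^\top$ is a left eigenvector of $Q$. We write $[A,B]=AB-BA$ and use two standard facts \citep[Chapter 5]{hall15}. First, the exponentials of a matrix Lie algebra $\fg$ generate a connected Lie group of dimension $\dim\fg$. Second, a homomorphism from the Lie algebra of a simply connected Lie group to matrices is the derivative of a group homomorphism.

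\subsection{Outline}

Section~\ref{sec:three} shows what goes wrong with three classes. Sections~\ref{sec:count} and~\ref{sec:dec} introduce $d$ and $h$ and describe the models with $d=h$. Sections~\ref{sec:irr} and~\ref{sec:est} prove the first theorem. Sections~\ref{sec:rigid} and~\ref{sec:contam} contain the rigidity theorems. Three longer proofs are in the appendix.

\section{The Challenge of a Third Class}\label{sec:three}

Let $L=3$, let $R$ permute the labels cyclically, and for small $\epsilon>0$ put
\[
T=(1-\epsilon)I+\epsilon R,\qquad T'=(1-\epsilon)I+\epsilon R^{-1}.
\]
The triangles $T\Delta$ and $T'\Delta$ are inscribed in $\Delta$ and turned in opposite directions. Their intersection is a hexagon. Suppose that the noisy posteriors fill this hexagon. Each side of either triangle contains a side of the hexagon, so neither triangle can be replaced by a smaller one inside it. Both explanations are therefore irreducible, and their decision boundaries differ by a rotation.

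Nothing similar happens when $L=2$, because two overlapping intervals intersect in an interval. In higher dimensions, overlapping positive homothets of a simplex still intersect in such a homothet \citep[see][]{rs57}, and these are the simplices produced by \eqref{eq:guess}. The problem is to find all other models that behave this way.

\section{Counting the Parameters of a Noise Model}\label{sec:count}

Let $\sQ$ be any nonempty set of nonzero rate matrices. The \emph{Markov model} generated by $\sQ$ is
\[
\sT(\sQ)=\{e^{s_1Q_1}\cdots e^{s_mQ_m}:\ m\ge1,\ s_j\ge0,\ Q_j\in\sQ\}.
\]
It describes labels exposed to the mechanisms in $\sQ$ in an unknown order and for unknown lengths of time. Its members satisfy
\begin{equation}\label{eq:diag}
T_{jj}\ge\det T>0,
\end{equation}
because $(e^{sQ})_{jj}\ge e^{sQ_{jj}}\ge e^{s\tr Q}$ and the inequality passes to products.

Let $d$ be the dimension of the Lie algebra generated by $\sQ$. Call a set of labels a \emph{sentinel set} if it contains a target of every $Q\in\sQ$, and let $h$ be the smallest size of such a set. The next lemma shows that $d$ is the number of parameters of $\sT(\sQ)$.

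\begin{lemma}\label{lem:lie}
For every noise model $\sT$ there is a Lie algebra $\fg$ of matrices with zero column sums, with connected group $G$, such that the following hold.
\begin{enumerate}
\item $\sT\subseteq G$, and $\fg$ contains the initial velocities $\gamma'(0)$ of the paths.
\item There is a product $p$ of members of $\sT$ such that, for each $Z\in\fg$, some curve of such products has the form $p(I+\epsilon Z+o(\epsilon))$.
\end{enumerate}
For a Markov model one can take $\fg$ to be the Lie algebra generated by $\sQ$. In that case $\{T\in\sT:\|T-I\|<\epsilon\}$ has nonempty interior in the Lie group $G$ for every $\epsilon>0$.
\end{lemma}

We will need the following condition.
\begin{description}
\item[(A)] There are $Q^1,\dots,Q^k\in\sQ$ with pairwise disjoint target sets $B_1,\dots,B_k$, such that every member of $\sQ$ is a nonnegative combination of them, and $[Q^a,Q^b]$ lies in the span of $Q^a$ and $Q^b$ for all $a,b$.
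\end{description}

\begin{lemma}\label{lem:count}
We have $d\ge h$, with equality if and only if {\bf (A)} holds.
\end{lemma}
\begin{proof}
Let $H$ be a smallest sentinel set. For each $i\in H$, minimality gives a $Q^i\in\sQ$ whose only target in $H$ is $i$. The off-diagonal entries in the rows indexed by $H$ show that these matrices are linearly independent. Hence $d\ge h$.

Suppose $d=h$. Then the $Q^i$ span $\fg$, and the same rows show that members of $\sQ$ have nonnegative coefficients. If $Q^i$ and $Q^{i'}$ shared a target $j$, replacing $i$ and $i'$ by $j$ would give a smaller sentinel set. So the target sets are disjoint. If $j$ is a target of neither $Q^i$ nor $Q^{i'}$, then row $j$ of $[Q^i,Q^{i'}]$ vanishes. Thus no third basis element occurs in the expansion of this bracket, and {\bf (A)} holds. Conversely, {\bf (A)} gives $d=k=h$.
\end{proof}

Table~\ref{tab} lists the examples of Section~\ref{sec:ex}. There $F_{ij}=(e_i-e_j)e_j^\top$ turns label $j$ into $i$, and $M_i$ is the matrix of the map $y\mapsto\max(y,i)$. The row for graphs follows from $[F_{lj},F_{ji}]=F_{li}-F_{ji}$ for distinct $i,j,l$. It shows that a confusion graph has $d=h$ only when each label can be reached from at most one other.

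\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
model & generators & $d$ & $h$\\
\hline
one noise level & $Q$ & $1$ & $1$\\
guessing & $e_i\one^\top-I$ & $L$ & $L$\\
censoring & $M_i-I$, $i\ge2$ & $L-1$ & $L-1$\\
outlier class & $F_{i1}$, $i\ge2$ & $L-1$ & $L-1$\\
$m$ bits & two flips per bit & $2m$ & $2$\\
strongly connected graph & $F_{ij}$ for edges $j\to i$ & $L(L-1)$ & $L$\\
any graph & $F_{ij}$ for edges $j\to i$ & reachable pairs & targets\\
\hline
\end{tabular}
\caption{The integers $d$ and $h$. The last row counts ordered pairs of distinct labels joined by a directed path, and labels with an incoming edge.}\label{tab}
\end{table}

\section{A Decoupled Parametrization}\label{sec:dec}

The binary theory rests on a change of parameters after which the two noise proportions can be found separately. Such parameters exist whenever {\bf (A)} holds.

Rescale so that $\tr Q^a=-1$. Brackets have trace zero, so
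\begin{equation}\label{eq:br}
[Q^a,Q^b]=\sigma_{ab}(Q^a-Q^b)
\end{equation}
with $\sigma_{ab}=\sigma_{ba}$ for $a\ne b$. For distinct $a,b,c$, the coefficient of $Q^a$ in the Jacobi identity gives $\sigma_{bc}(\sigma_{ac}-\sigma_{ab})=0$. The indices therefore split into blocks, with $\sigma_{ab}$ equal to a nonzero constant within each block and to zero across blocks. Let $\sigma_{aa}$ be the constant of the block of $a$, or zero if that block is a singleton. Define
\[
\rho_a(u)=1-\sum_b\sigma_{ab}u_b,\qquad
\Gamma=\{u\in\R^k:\rho_a(u)>0\text{ for all }a\},
\]
and put $\Gamma_+=\Gamma\cap[0,\infty)^k$. The operation
\begin{equation}\label{eq:law}
(u\circ v)_a=u_a+\rho_a(u)v_a
\end{equation}
satisfies $\rho_a(u\circ v)=\rho_a(u)\rho_a(v)$. It makes $\Gamma$ a group, namely the group of affine maps $x\mapsto u+\diag(\rho(u))x$. Finally, let $t_a(s)=-\sigma_{aa}^{-1}\log(1-\sigma_{aa}s)$, with $t_a(s)=s$ if $\sigma_{aa}=0$.

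\begin{lemma}\label{lem:dec}
Under {\bf (A)} there is a smooth homomorphism $u\mapsto T(u)$ on $\Gamma$ with $\sT(\sQ)=T(\Gamma_+)$. For $u\in\Gamma_+$ it has the following properties.
\begin{enumerate}
\item If $i\in B_a$, then row $i$ of $T(u)^{-1}$ is a positive multiple of row $i$ of $e^{-t_a(u_a)Q^a}$. If $i$ belongs to no $B_a$, it is a positive multiple of $e_i^\top$.
\item $\det T(u)<1$ unless $u=0$, and $\det T(u)\to0$ as $\min_a\rho_a(u)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Lie algebra of the affine group $\Gamma$ has the basis
\[
\begin{pmatrix}-\diag(\sigma_{a1},\dots,\sigma_{ak})&e_a\\0&0\end{pmatrix},\qquad a=1,\dots,k,
\]
which satisfies \eqref{eq:br}. Since $\Gamma$ is convex, it is simply connected, and the map sending this basis to $Q^1,\dots,Q^k$ integrates to a homomorphism $T$. We have $\exp(s\sum_ac_aQ^a)=T(u(s))$, where $u_a'=\rho_a(u)c_a$ and $u(0)=0$. Hence $\sT(\sQ)\subseteq T(\Gamma_+)$ and $T(se_a)=e^{t_a(s)Q^a}$.

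Let $u\in\Gamma_+$ and fix $a$. By \eqref{eq:law}, $u=(u_ae_a)\circ v$, where $v\in\Gamma_+$ vanishes at $a$ and wherever $u$ does. Repeating this step gives $T(u)=e^{t_a(u_a)Q^a}A$, where $A$ is a product of matrices $e^{sQ^b}$ with $s\ge0$ and $b\ne a$. So $T(u)\in\sT(\sQ)$. If $i\notin\bigcup_{b\ne a}B_b$, then row $i$ of $A^{-1}$ is a positive multiple of $e_i^\top$. This proves the first property.

The homomorphism $\det T$ has derivative $-1$ at the origin along each axis. It is therefore a product with one factor per block, equal to $\rho_a(u)^{1/\sigma_{aa}}$, or to $e^{-u_a}$ for a singleton. On $\Gamma_+$ each factor is at most one, with equality only if $u$ vanishes on the block. Only blocks with $\sigma_{aa}>0$ can have $\rho_a(u)\to0$ there. This proves the second property.
\end{proof}

\section{Irreducibility: When It Suffices and When It Fails}\label{sec:irr}

Following \citet{bfhps}, a \emph{decontamination operator} assigns a solution to an observed distribution, and the distributions $P$ that it returns are its \emph{sources}. We use three of their four axioms. The operator is \emph{universal} if it is defined for every $\Pt$. It is \emph{stable} if for each source $P$ there is $\epsilon>0$ such that it returns $(T,P)$ on input $TP$ whenever $T\in\sT$ and $\|T-I\|<\epsilon$. It is \emph{continuous} if, for each $P$, the matrix returned on input $TP$ depends continuously on $T\in\sT$.

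A discrimination rule is \emph{consistent} for $(T,P)$ if, when it is trained on samples from $TP$, its probability of error under $P$ converges in probability to the Bayes risk of $P$.

\begin{thm}\label{thm:main}
For a Markov model $\sT=\sT(\sQ)$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every observed distribution has exactly one irreducible solution.
\item[(b)] A universal and stable decontamination operator exists.
\item[(c)] Some discrimination rule is consistent for all $(T,P)$ with $T\in\sT$ and $P$ irreducible.
\item[(d)] $d=h$.
\item[(e)] Condition {\bf (A)} holds.
\end{enumerate}
In this case, the only universal, stable and continuous operator is the one that returns the irreducible solution.
\end{thm}

\subsection{Sufficiency and Maximal Denoising}

Assume {\bf (A)} and define
\begin{equation}\label{eq:tstar}
t_a^*=\max\{t\ge0:\ e^{-tQ^a}\Pt\ge0\}.
\end{equation}
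The set on the right is a closed interval containing zero, and it is bounded by \eqref{eq:vol}. Define $u^*$ by $t_a(u_a^*)=t_a^*$.

\begin{prop}\label{prop:box}
Under {\bf (A)}, $u^*\in\Gamma_+$, and for $u\in\Gamma_+$ the matrix $T(u)$ is feasible if and only if $u\le u^*$. The pair $T^*=T(u^*)$, $P^*=(T^*)^{-1}\Pt$ is the unique irreducible solution. Every solution $(T,P)$ satisfies $P=AP^*$ for some $A\in\sT$.
\end{prop}
\begin{proof}
The components of $e^{-tQ^a}\Pt$ outside $B_a$ are always nonnegative. By Lemma~\ref{lem:dec}, $T(u)$ is thus feasible exactly when $t_a(u_a)\le t_a^*$ for all $a$. If the segment from $0$ to $u^*$ left $\Gamma$, it would contain feasible points with determinant tending to zero, contrary to \eqref{eq:vol}. So $u^*\in\Gamma_+$.

For feasible $u$, \eqref{eq:law} gives $u^*=u\circ v$ with $v\in\Gamma_+$. The corresponding clean distribution is $T(v)P^*$, which is not irreducible unless $v=0$. Conversely, if $P^*=T(v)P'$ with $v\in\Gamma_+$, then $u^*\circ v$ is feasible, so $v=0$.
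\end{proof}

Thus every other explanation is a noisy version of $P^*$. In particular, $P^*$ maximizes the mutual information between $X$ and $Y$, and every other measure of dependence that obeys the data processing inequality. In the guessing model, $P$ is irreducible exactly when $\operatorname{ess\,inf}\eta_i=0$ for every $i$. Each class must be ruled out somewhere, but for $L\ge3$ no class has to be certain anywhere.

\subsection{Necessity}

\begin{prop}\label{prop:cont}
If $d>h$, there are a distribution $\Pt$ with countable support and a manifold $\sM\subseteq\sT$ of dimension at least $d-h$, arbitrarily close to $I$, with the following properties. For each $T\in\sM$, $P_T=T^{-1}\Pt$ is an irreducible distribution. For distinct $T,T'\in\sM$, there is an atom of $X$ at which $P_T$ and $P_{T'}$ have no most probable label in common.
\end{prop}

The idea is that irreducibility can be secured by $h$ equations, one for each sentinel, which leaves $d-h$ parameters free. The proof is in the appendix.

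\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:count} shows (d)$\iff$(e), and Proposition~\ref{prop:box} shows (e)$\Rightarrow$(a). Under (a), returning the irreducible solution is universal, stable and continuous, so (a)$\Rightarrow$(b). Theorem~\ref{thm:est} below shows (e)$\Rightarrow$(c). If $d>h$, no rule is consistent for two of the pairs $(T,P_T)$ in Proposition~\ref{prop:cont}, since they generate the same data. Hence (c)$\Rightarrow$(d).

Now take a universal and stable operator and any distribution $P_0$. We claim that $gP_0$ is a source for at most countably many $g\in G$. For each such $g$, stability provides a set
\[
U_g=\{Ag:A\in\sT,\ \|A-I\|<\epsilon_g\}
\]
such that the operator returns the source $gP_0$ on every input in $U_gP_0$. These sets are pairwise disjoint, and each has nonempty interior in $G$ by Lemma~\ref{lem:lie}. A connected Lie group is second countable, so the claim follows.

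Every irreducible distribution is a source of a universal operator. If $d>h$, Proposition~\ref{prop:cont} therefore contradicts the claim with $P_0=\Pt$. Hence (b)$\Rightarrow$(d).

Finally, suppose that the operator is also continuous. Let $P_0$ be irreducible, and let $A_T$ be the matrix returned on input $TP_0$. The map $T\mapsto A_T^{-1}T$ is continuous on the connected set $\sT$ and takes countably many values, so it is constant. It equals $I$ at $T=I$, and therefore $A_T=T$ throughout. By (a), every input has the form $TP_0$ with $P_0$ irreducible.
\end{proof}

\begin{cor}\label{cor:full}
Let $L\ge3$, and let $\sT$ consist of all transition matrices whose diagonal entries exceed $\frac12$. Then (a), (b) and (c) all fail, and some $\Pt$ has an $L(L-2)$-dimensional family of irreducible solutions.
\end{cor}
\begin{proof}
The necessity arguments use only three properties of the model. Its members near $I$ must have interior in $G$. Every member other than $I$ must have a positive off-diagonal entry in a sentinel row. Members with determinant near one in absolute value must be near $I$. The first two hold with $d=L(L-1)$ and all labels as sentinels. The third follows from Hadamard's inequality, which gives $T_{jj}\ge(\det T)^2$.
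\end{proof}

\section{Consistent Classification and a Rate of Convergence}\label{sec:est}

Assume {\bf (A)}. By Proposition~\ref{prop:box}, it is enough to estimate each $t_a^*$. Let $\sS_1,\sS_2,\dots$ be classes of subsets of $\sX$, with finite VC dimensions $V_r$, whose union approximates every measurable set in every probability measure. An increasing sequence of finite algebras that generates the Borel sets will do.

Let $\widehat P(S)\in\R^L$ be the empirical version of $\Pt(S)$ based on $n$ observations. By the VC inequality and a union bound, with probability at least $1-1/n$,
\begin{equation}\label{eq:vc}
\|\widehat P(S)-\Pt(S)\|_1\le\epsilon_n(r):=c_0L\sqrt{\frac{V_r\log(n+1)+\log(2Lnr)}{n}}
\end{equation}
for all $r$ and all $S\in\sS_r$, where $c_0$ is an absolute constant. Define
\[
\widehat t_a=\inf\Big\{t\ge0:\ \min_i\big(e^{-tQ^a}\widehat P(S)\big)_i<-e^{2t}\epsilon_n(r)\text{ for some }r\text{ and }S\in\sS_r\Big\}.
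\]
Let $t_a(\widehat u_a)=\widehat t_a$ and $\widehat T=T(\widehat u)$, with $\widehat T=I$ if this is undefined. For a rate we use the following analogue of the support condition of \citet{bfhps}.
\begin{description}
\item[(B)] For each $a$ there are $S\in\bigcup_r\sS_r$ and labels $i\ne j$ such that $Q^a_{ij}>0$ and $P(X\in S,Y=i)=0<P(X\in S,Y=j)$.
\end{description}

\begin{thm}\label{thm:est}
Assume {\bf (A)}, let $T\in\sT$, and let $P$ be irreducible. Then $\widehat T\to T$ in probability. If $\widehat\eta$ is a universally $L^1$-consistent estimator of the noisy posterior, the rule $x\mapsto\arg\max_i(\widehat T^{-1}\widehat\eta(x))_i$ is consistent for $(T,P)$. If {\bf (B)} also holds, there is a constant $c$, depending on $(T,P)$, such that for large $n$
\[
\Pr\Big(\|\widehat T-T\|>c\sqrt{(\log n)/n}\Big)\le 1/n .
\]
\end{thm}
Such an $\widehat\eta$ exists: identify $\sX$ with a Borel subset of $[0,1]$ and use a histogram \citep[Chapter 6]{dgl96}.
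\begin{proof}
We work on the event \eqref{eq:vc}. The $\ell_1$ operator norm of $e^{-tQ^a}$ is at most $e^{2t}$, so $\widehat t_a\ge t_a^*$. For the same reason, $\widehat t_a\le t$ whenever
\begin{equation}\label{eq:det}
\big(e^{-tQ^a}\Pt(S)\big)_i<-2e^{2t}\epsilon_n(r)
\end{equation}
for some $i$, $r$ and $S\in\sS_r$. For fixed $t>t_a^*$, the left side is negative for some $i$ and some measurable $S$, and hence for some $S$ in some $\sS_r$. So \eqref{eq:det} holds for large $n$. It follows that $\widehat u\to u^*\in\Gamma$ and $\widehat T\to T(u^*)=T$. The excess risk of the plug-in rule is at most $\int\|\widehat T^{-1}\widehat\eta-\eta\|_1\,dP_X$, which tends to zero in probability.

For the rate, take $S$ and $i$ from {\bf (B)}. Then $i\in B_a$ and $\beta:=(Q^aP(S))_i>0$. Write $Te^{sQ^a}=T(u(s))$, where $u(0)=u^*$ and $u_a'(0)=\rho_a(u^*)>0$. We have
\[
\big(T(u(s))^{-1}\Pt(S)\big)_i=\big(e^{-sQ^a}P(S)\big)_i=-\beta s+O(s^2).
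\]
By Lemma~\ref{lem:dec}, this is a positive multiple, continuous in $s$, of the left side of \eqref{eq:det} at $t=t_a(u_a(s))$. That side is thus at most $-\beta'(t-t_a^*)$ for some $\beta'>0$ and all $t$ slightly above $t_a^*$. Hence $\widehat t_a-t_a^*=O(\epsilon_n(r))$, and the rate follows because $T(\cdot)$ is smooth.
\end{proof}

\section{Rigidity for General Noise Models}\label{sec:rigid}

We now drop the Markov structure. We also allow the cleaning procedure to remove noise of any kind, whether or not it belongs to the model.

\begin{defn}
An \emph{invariant denoiser} for $\sT$ is a map $\phi$ from distributions to distributions such that, for every $P$,
\begin{enumerate}
\item $P=A\phi(P)$ for some transition matrix $A$;
\item $\phi(TP)=\phi(P)$ for all $T\in\sT$.
\end{enumerate}
\end{defn}

Under {\bf (A)}, the map $\Pt\mapsto P^*$ is an invariant denoiser.

Call a rate matrix \emph{ergodic} if its positive off-diagonal entries form a strongly connected graph. Its left kernel is then spanned by $\one$, and its right kernel by a positive probability vector. Call a noise model \emph{connected} if some finite sum of initial velocities $\gamma'(0)$ is ergodic. For convex models and Markov models, this says that a chain of possible errors leads from each label to every other.

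A label $i$ is a \emph{guess label} of $Q$ if $Q_{ij}$ is the same for all $j\ne i$. Consider the following condition.
\begin{description}
\item[(C)] There are an ergodic rate matrix $Q$ and a $Q$-invariant subspace $V$ of vectors that sum to zero and are supported on the guess labels of $Q$, such that
\[
\sT\subseteq G(Q,V):=\{e^{tQ}+v\one^\top:\ t\in\R,\ v\in V\}.
\]
\end{description}
The set $G(Q,V)$ is a group, because
\[
(e^{tQ}+v\one^\top)(e^{sQ}+w\one^\top)=e^{(t+s)Q}+(v+e^{tQ}w)\one^\top .
\]
Taking $V=\{0\}$ gives one unknown noise level. Taking all labels to be guess labels, with $V$ as large as possible, covers the guessing model.

\begin{thm}\label{thm:rigid}
A connected noise model has an invariant denoiser if and only if it satisfies {\bf (C)}.
\end{thm}

The proof of necessity has a geometric step and an algebraic step.

\begin{lemma}\label{lem:rows}
Suppose that $\sT$ has an invariant denoiser, and let $\fg$ be as in Lemma~\ref{lem:lie}. For each $i$, the vectors $(Z_{ij})_{j\ne i}$ with $Z\in\fg$ form a space of dimension at most one.
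\end{lemma}
\begin{proof}
Invariance extends to products of members of $\sT$. Let $\sO$ be the nonnegative orthant, and let $T,T'$ be products for which the cone $\sK=T\sO\cap T'\sO$ has nonempty interior. Choose a finitely supported $\Pt$ whose vectors $\Pt(\{x\})$ generate $\sK$. Then $T^{-1}\Pt$ and $T'^{-1}\Pt$ are distributions with the same image $P^*$ under $\phi$. So $\Pt=TAP^*=T'A'P^*$ for some transition matrices $A,A'$, and $TA=T'A'$. It follows that $\sK\subseteq TA\sO\subseteq\sK$. Thus $\sK$ has exactly $L$ facets.

Let $Z\in\fg$. By Lemma~\ref{lem:lie}, there are matrices $g=I+\epsilon Z+o(\epsilon)$ for which $\sO\cap g\sO$ has exactly $L$ facets. This cone is defined by the constraints $x_i\ge0$ and $(g^{-1}x)_i\ge0$. Take $y$ with $y_i=0$ and all other coordinates positive. At the points $y+se_i$, for small $s$ and $\epsilon>0$, only the two constraints with index $i$ matter. They read
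\[
s\ge0\qquad\text{and}\qquad s\ge\epsilon(Zy)_i+o(\epsilon).
\]
So each index contributes a facet. If $(Z_{ij})_{j\ne i}$ had entries of both signs, $(Zy)_i$ would take both signs as $y$ varies, and index $i$ would contribute two facets. This is impossible.

Every vector in the space in question is therefore nonnegative or nonpositive. The sum of coordinates is then injective on this space.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $\fg$ be a Lie algebra of real matrices with zero column sums that contains an ergodic rate matrix $Q$. Suppose that for all $Z\in\fg$ and all $i$ there is a number $\tau_i(Z)$ such that $Z_{ij}=\tau_i(Z)Q_{ij}$ for every $j\ne i$. Then every $Z\in\fg$ has the form $tQ+v\one^\top$.
\end{lemma}

The proof is in the appendix. Its key step follows the stationary distribution along a line $Q+sN$ in $\fg$. Its coordinates are powers of affine functions of $s$, so they are convex near zero. Since they sum to one, they must be affine.

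\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose that an invariant denoiser exists, and let $Q\in\fg$ be an ergodic sum of velocities. By Lemmas~\ref{lem:rows} and~\ref{lem:alg},
\[
\fg=\R Q+V\one^\top,\qquad V=\{v:v\one^\top\in\fg\}.
\]
Vectors in $V$ sum to zero, and $QV\subseteq V$ because $[Q,v\one^\top]=Qv\one^\top$. If $v_i\ne0$ for some $v\in V$, then $i$ is a guess label by Lemma~\ref{lem:rows}. The group of $\fg$ is $G(Q,V)$, so {\bf (C)} holds.

Conversely, assume {\bf (C)} and let $J$ be the set of guess labels. Every $g=e^{tQ}+v\one^\top$ in $G(Q,V)$ has two properties. For $i\notin J$, row $i$ of $g$ equals row $i$ of $e^{tQ}$. For $i\in J$, the span of $\one^\top$ and $e_i^\top$ is invariant under $Q$, so $(gx)_i$ is an increasing affine function of $x_i$ on the hyperplane $\one^\top x=1$.

Given $C=C(P)$, choose $g^*\in G(Q,V)$ with $C\subseteq g^*\Delta$ and with the largest possible parameter $t^*$. The identity is admissible. Among admissible elements with $t\ge0$, the volume of $C$ bounds $t$, and $v$ is bounded as well. So $g^*$ exists and $t^*\ge0$. Let $\Sigma(C)$ consist of the $x$ with $\one^\top x=1$ such that
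\[
x_i\ge\min_{y\in C}y_i\quad(i\in J),\qquad (e^{-t^*Q}x)_i\ge0\quad(i\notin J).
\]
This set arises from $g^*\Delta$ by translating the facets indexed by $J$ inward until they touch $C$. It is therefore a simplex containing $C$.

We have $\Sigma(C)\subseteq\Delta$. Indeed, coordinates in $J$ are nonnegative by definition, and the other coordinates of a point of $g^*\Delta$ agree with those of a point of $e^{t^*Q}\Delta$.

Replacing $C$ by $TC$ adds the parameter $t$ of $T$ to $t^*$. The two properties above then give $\Sigma(TC)=T\Sigma(C)$, facet by facet. Let the $i$th column of $A$ be the vertex of $\Sigma(C)$ opposite facet $i$. Then $\phi(P)=A^{-1}P$ is an invariant denoiser.
\end{proof}

The algebraic step also turns Theorem~\ref{thm:main} into an explicit list in the connected case.

\begin{cor}\label{cor:list}
A connected Markov model satisfies the conditions of Theorem~\ref{thm:main} if and only if it is
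\begin{enumerate}
\item a one-parameter family $\{e^{tQ}:t\ge0\}$, or
\item the guessing model \eqref{eq:guess}, with $c$ restricted to the nonnegative combinations of fixed probability vectors $\nu_1,\dots,\nu_k$ whose supports partition the labels.
\end{enumerate}
\end{cor}
\begin{proof}
Both models satisfy {\bf (A)}, the second with $Q^a=\nu_a\one^\top-I$. Conversely, assume {\bf (A)} with $k\ge2$. Lemma~\ref{lem:alg} applies with $Q=\sum_aQ^a$ and gives $Q^a=tQ+v\one^\top$. Here $t\ne0$, since $\tr Q^a\ne0$ and $\one^\top v=0$. Hence every $i\notin B_a$ is a guess label of $Q$. Every label lies outside some $B_a$, so all labels are guess labels. Each $Q^a$ is then a positive multiple of $\nu_a\one^\top-I$, where $\nu_a$ has support $B_a$.
\end{proof}

\section{The Mutual Contamination Model}\label{sec:contam}

In the formulation of \citet{bfhps}, $P$ is the vector of class-conditional distributions and $T$ has unit \emph{row} sums. Rate matrices then have zero row sums. Noise models, connectedness and invariant denoisers are defined as before. The matrix that corresponds to a given flipping matrix depends on the class priors, so the two formulations pose different classification problems.

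\begin{thm}\label{thm:contam}
A connected contamination model has an invariant denoiser if and only if $L=2$ or $\sT\subseteq\{e^{tQ}:t\ge0\}$ for a single rate matrix $Q$.
\end{thm}
\begin{proof}
For $L=2$, the mutually irreducible solution of \citet{bfhps} is an invariant denoiser. For a one-parameter family, remove the largest feasible $e^{tQ}$. It exists because evaluating $\Pt=TP$ on $L$ suitable sets bounds $|\det T|$ from below.

Conversely, the proofs of Lemmas~\ref{lem:lie} and~\ref{lem:rows} apply with row sums in place of column sums. The only new point is that the components of the distribution generating $\sK$ must each have mass one. This can be arranged, because $\one$ is interior to $\sK$ and so is a positive combination of all its extreme rays.

Let $Q\in\fg$ be ergodic, with positive left null vector $\pi$. By Lemma~\ref{lem:rows} and the zero row sums, each $Z\in\fg$ equals $DQ$ with $D=\diag(\tau)$. Likewise $[Q,Z]=[Q,D]Q=D'Q$ for a diagonal $D'$. Every row of $[Q,D]-D'$ is thus a multiple of $\pi^\top$, which gives
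\[
Q_{ij}(\tau_j-\tau_i)=w_i\pi_j\qquad(j\ne i)
\]
for some numbers $w_i$.

Suppose that $\tau$ is not constant. By ergodicity, every level set of $\tau$ contains an $i$ with $w_i\ne0$. For this $i$, all differences $\tau_j-\tau_i$ with $j\ne i$ have the same strict sign. So every level set is a single label at which $\tau$ is extreme, and $L=2$. For $L\ge3$ we conclude that $\fg=\R Q$. Finally, $\det T\le1$ forces $t\ge0$.
\end{proof}

\section{Conclusion}

Among Markov noise models, the binary theory extends exactly to those with $d=h$. When errors connect all the labels, these are the one-parameter families and the guessing models. This explains why two classes are special: all binary noise with positive determinant is guessing. In every other connected Markov model, any assumption that identifies the noise must rule out some observed distributions.

Three questions remain open. Theorem~\ref{thm:rigid} does not cover disconnected models. Irreducibility may also identify the noise in a non-Markov model that has no invariant denoiser, and we have not classified such models. Finally, our results concern finite label sets only.

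\appendix
\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:lie}}

Consider the maps $F(s)=\gamma_1(s_1)\cdots\gamma_m(s_m)$ built from the paths of the model. Let $W(F,s)$ be the span of the matrices $\partial_jF(s)F(s)^{-1}$, all of which have zero column sums. The product rule gives
\begin{equation}\label{eq:prod}
W(FF',(s,s'))=W(F,s)+F(s)W(F',s')F(s)^{-1}.
\end{equation}
Choose $(F,s)$ to maximize $\dim W(F,s)$. Since rank is lower semicontinuous, we may take $s$ in the open cube. Put $\fg=W(F,s)$ and $p=F(s)$.

By \eqref{eq:prod} and maximality, $pW(F',s')p^{-1}\subseteq\fg$ for all $(F',s')$. The choice $(F',s')=(F,s)$ gives $p\fg p^{-1}=\fg$. Hence every $W(F',s')$ lies in $\fg$. Applying \eqref{eq:prod} to $F'F$ now shows that $q\fg q^{-1}=\fg$ for every product $q$. Differentiating this relation along $F$ at $s$ yields $[\fg,\fg]\subseteq\fg$.

Each path satisfies $\gamma'\gamma^{-1}\in\fg$ and $\gamma(0)=I$, so it stays in $G$ by uniqueness of solutions of differential equations. The derivative of $F$ at $s$ has range $\fg p=p\fg$. This proves the two numbered statements.

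For a Markov model, run the argument with the paths $s\mapsto e^{sQ}$, $Q\in\sQ$. Then $\fg$ contains $\sQ$, and every $W(F,s)$ lies in the Lie algebra generated by $\sQ$, so the two algebras coincide. The map $F$ is analytic and therefore has rank $d$ on a dense set of parameters. In particular, it is a submersion into $G$ at arbitrarily small positive parameters. \qed

\subsection{Proof of Proposition~\ref{prop:cont}}

Let $H$ be a sentinel set of size $h\ge1$. Every $A\in\sT$ other than $I$ has a positive off-diagonal entry in a row indexed by $H$. Indeed, one of its factors does, and all factors are nonnegative with positive diagonals.

\emph{Construction.} Let $o=\one/L$ and $y_i=(\one-e_i)/(L-1)$. For $T$ near $I$, the line through $o$ and $y_i$ meets the hyperplane $(T^{-1}x)_i=0$ at one point $o+s_i(T)(y_i-o)$, where $s_i$ is smooth and $s_i(I)=1$. Fix a small $\delta>0$ depending only on $L$, and put $\Delta_\delta=\delta o+(1-\delta)\Delta$.

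By Lemma~\ref{lem:lie}, $\sT$ contains an open subset of $G$ as close to $I$ as we wish. Apply the constant rank theorem at a point of this subset where $(s_i)_{i\in H}$ has maximal rank. It yields a submanifold $\sM$ of dimension at least $d-h$ on which these functions are constant. Denote the common intersection points by $z_i$, $i\in H$.

Let $\Pt$ have countably many atoms, whose posteriors are the $z_i$ and a dense subset of $\Delta_\delta$. If $\sM$ is close enough to $I$, then $P_T=T^{-1}\Pt$ is a distribution for each $T\in\sM$. Moreover, its posterior $y_i'=T^{-1}z_i$ is within $\delta$ of $y_i$ and has $i$th coordinate zero.

\emph{Irreducibility.} Suppose $P_T=AP'$ with $A\in\sT$. Then $\Delta_\delta\subseteq TA\Delta$, so $|\det A|\ge(1-\delta)^{L-1}$. By \eqref{eq:diag}, $A=I+O(\delta)$. For $i\in H$, the posterior $w=A^{-1}y_i'$ of $P'$ is nonnegative and within $O(\delta)$ of $y_i$. Hence $w_j>0$ for $j\ne i$. From $(Aw)_i=0$ we get $A_{ij}=0$ for all $j\ne i$. This holds for every $i\in H$, so $A=I$.

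\emph{Bayes classifiers.} Suppose that $P_T$ and $P_{T'}$ share a most probable label at every atom, and put $g=T'^{-1}T$. On a dense subset of a neighborhood of $o$, the vectors $x$ and $gx$ then have the same unique largest coordinate. By continuity, for all $x$ near $o$, every maximal coordinate of $x$ is also maximal for $gx$.

It follows that $go=o$. At $o+\epsilon(y_i-o)$ all coordinates except the $i$th are maximal, so $y_i-o$ is an eigenvector of $g$ for every label $i$. The only linear relation among these $L$ vectors is that they sum to zero. Their eigenvalues therefore have a common value $\lambda$, and $gx=o+\lambda(x-o)$ on $\Delta$. For $i\in H$, both $y_i'$ and $gy_i'=T'^{-1}z_i$ have $i$th coordinate zero. Thus $\lambda=1$ and $T=T'$. \qed

\subsection{Proof of Lemma~\ref{lem:alg}}

Let $\pi$ be the positive probability vector with $Q\pi=0$. The functionals $\tau_i$ are linear, and they vanish simultaneously only at $Z=0$. For $Z,Z'\in\fg$, both $Z-\tau_i(Z)Q$ and $Z'-\tau_i(Z')Q$ have $e_i^\top$ as a left eigenvector, so row $i$ of their bracket is zero. Hence
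\begin{equation}\label{eq:tau}
\tau_i([Z,Z'])=\tau_i(Z)\,\tau_i([Q,Z'])-\tau_i(Z')\,\tau_i([Q,Z]).
\end{equation}
We show that the operator $\mathrm{ad}:Z\mapsto[Q,Z]$ on $\fg$ has a basis of real eigenvectors, each of which is a multiple of $Q$ or has the form $v\one^\top$.

\medskip\noindent\emph{Step 1: the eigenvalue zero.}
Suppose $[Q,Z]=0$. Then $Z\pi$ lies in the kernel of $Q$ and sums to zero, so $Z\pi=0$. The diagonal matrix $Z-\diag(\tau(Z))Q$ annihilates $\pi$ and so vanishes. Now $\one^\top Z=0$ gives $\tau(Z)^\top Q=0$. Thus $\tau(Z)$ is constant and $Z\in\R Q$. Since brackets have trace zero and $\tr Q<0$, the generalized kernel of $\mathrm{ad}$ is also $\R Q$.

\medskip\noindent\emph{Step 2: nonzero real eigenvalues.}
Let $[Q,N]=-\sigma N$ with $0\ne N\in\fg$ and $\sigma\ne0$ real. Write $\tau_i=\tau_i(N)$. We claim that $N=v\one^\top$, and that row $i$ of $Q+\sigma I$ is constant whenever $\tau_i\ne0$.

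For $m\ge1$ we have $-\sigma\tr N^m=\tr([Q,N]N^{m-1})=0$, so $N$ is nilpotent. Also
\[
e^{sN/\sigma}Qe^{-sN/\sigma}=Q+sN .
\]
The vector $\pi(s)=e^{sN/\sigma}\pi$ is therefore a polynomial in $s$, and
\[
\one^\top\pi(s)=1,\qquad N\pi(s)=\sigma\pi'(s),\qquad Q\pi(s)=-s\sigma\pi'(s).
\]
Write $N=DQ+E$, where $D=\diag(\tau)$ and $E$ is diagonal. Substitution gives
\[
\sigma(1+s\tau_i)\,\pi_i'(s)=E_{ii}\,\pi_i(s).
\]
Here $\pi_i(s)$ is a nonzero polynomial. If $\tau_i=0$, it must be constant, and $E_{ii}=0$. If $\tau_i\ne0$, then
\[
\pi_i(s)=\pi_i\,(1+s\tau_i)^{m_i},\qquad E_{ii}=\sigma m_i\tau_i,
\]
with $m_i$ a nonnegative integer. Differentiating $\one^\top\pi(s)=1$ twice at zero yields
\[
\sum_{i:\tau_i\ne0}\pi_i\tau_i^2\,m_i(m_i-1)=0,
\]
so each $m_i$ is $0$ or $1$. If $m_i=0$, both $e_i$ and $\one$ lie in the left kernel of $Q-N/\tau_i$. This is impossible, because that matrix is conjugate to $Q$. Hence $E=\sigma D$, that is,
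\[
N=DK,\qquad K=Q+\sigma I .
\]

The relation $[K,N]=-\sigma N$ now reads $KDK=DQK$. Let $U=\{Kx:\one^\top x=0\}$. This subspace is invariant under $K$. It also satisfies $QU=U$, because $Q$ commutes with $K$ and is a bijection on the vectors that sum to zero. For $y=Kx\in U$ we have $\one^\top Dy=\one^\top Nx=0$, so $DQy=KDy\in U$. Thus $U$ is invariant under $D$.

On $U$ we have $[K,D]=-\sigma D$, and therefore $\tr(D|_U)^2=0$. The restriction $D|_U$ is diagonalizable over $\R$, so it is zero. Consequently $Nx=DKx=0$ whenever $\one^\top x=0$. This says that $DK=N=v\one^\top$, and proves the claim.

\medskip\noindent\emph{Step 3: no Jordan blocks.}
With $N$ as in Step 2, suppose that $[Q,Z]=-\sigma Z+N$ for some $Z\in\fg$. Choose $i$ with $\tau_i(N)\ne0$. The Jacobi identity gives $[Q,[N,Z]]=-2\sigma[N,Z]$, and \eqref{eq:tau} gives $\tau_i([N,Z])=\tau_i(N)^2\ne0$. By Step 2, row $i$ is constant in both $Q+\sigma I$ and $Q+2\sigma I$. This is a contradiction.

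\medskip\noindent\emph{Step 4: no nonreal eigenvalues.}
Suppose that $[Q,N]=-\sigma N$ with $\sigma\notin\R$ and $N\ne0$ in the complexification of $\fg$. Choose $i$ with $\tau:=\tau_i(N)\ne0$. The matrix $M=[N,\overline N]$ is purely imaginary and has trace zero. It satisfies
\[
[Q,M]=-(\sigma+\overline\sigma)M,\qquad \tau_i(M)=(\sigma-\overline\sigma)|\tau|^2\ne0 .
\]
By Step 1, $\sigma+\overline\sigma\ne0$. Step 2 then gives $e_i^\top Q=c\one^\top-\lambda e_i^\top$ with $c>0$ and $\lambda$ real. Hence $e_i^\top N=\tau c\one^\top+\mu e_i^\top$ for some $\mu$. Row $i$ of the equation $[Q,N]=-\sigma N$ becomes
\[
(\lambda\tau+\mu)\,c\one^\top=\sigma(\tau c\one^\top+\mu e_i^\top).
\]
This forces $\mu=0$ and $\sigma=\lambda$, contrary to $\sigma\notin\R$. \qed

\begin{thebibliography}{99}

\bibitem[Blanchard and Scott(2014)]{bs14}
G.~Blanchard and C.~Scott. Decontamination of mutually contaminated models. In \emph{AISTATS}, 2014.

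\bibitem[Blanchard et~al.(2010)]{bls10}
G.~Blanchard, G.~Lee, and C.~Scott. Semi-supervised novelty detection. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Blanchard et~al.(2016)]{bfhps}
G.~Blanchard, M.~Flaska, G.~Handy, S.~Pozzi, and C.~Scott. Classification with asymmetric label noise: Consistency and maximal denoising. \emph{Electronic Journal of Statistics}, 10, 2016. arXiv:1303.1208.

\bibitem[de~Juan et~al.(2026)]{dejuan26}
X.~de Juan, S.~Mazuelas, Y.~Zhu, and C.~Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

\bibitem[Devroye et~al.(1996)]{dgl96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Felsenstein(1981)]{felsenstein81}
J.~Felsenstein. Evolutionary trees from DNA sequences: A maximum likelihood approach. \emph{Journal of Molecular Evolution}, 17, 1981.

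\bibitem[Gemelos et~al.(2006)]{gemelos06}
G.~Gemelos, S.~Sigurj\'onsson, and T.~Weissman. Algorithms for discrete denoising under channel uncertainty. \emph{IEEE Transactions on Signal Processing}, 54, 2006.

\bibitem[Hall(2015)]{hall15}
B.~C. Hall. \emph{Lie Groups, Lie Algebras, and Representations}. Springer, second edition, 2015.

\bibitem[Hovy et~al.(2013)]{hovy13}
D.~Hovy, T.~Berg-Kirkpatrick, A.~Vaswani, and E.~Hovy. Learning whom to trust with MACE. In \emph{NAACL}, 2013.

\bibitem[Katz-Samuels and Scott(2016)]{ks16}
J.~Katz-Samuels and C.~Scott. A mutual contamination analysis of mixed membership and partial label models. arXiv:1602.06235, 2016.

\bibitem[Katz-Samuels et~al.(2019)]{kbs19}
J.~Katz-Samuels, G.~Blanchard, and C.~Scott. Decontamination of mutual contamination models. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Krener(1974)]{krener74}
A.~J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM Journal on Control}, 12, 1974.

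\bibitem[Li et~al.(2021)]{li21}
X.~Li, T.~Liu, B.~Han, G.~Niu, and M.~Sugiyama. Provably end-to-end label-noise learning without anchor points. In \emph{ICML}, 2021.

\bibitem[Patrini et~al.(2017)]{patrini17}
G.~Patrini, A.~Rozza, A.~K. Menon, R.~Nock, and L.~Qu. Making deep neural networks robust to label noise: A loss correction approach. In \emph{CVPR}, 2017.

\bibitem[Rogers and Shephard(1957)]{rs57}
C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Archiv der Mathematik}, 8, 1957.

\bibitem[Sumner et~al.(2012)]{sumner12}
J.~G. Sumner, J.~Fern\'andez-S\'anchez, and P.~D. Jarvis. Lie Markov models. \emph{Journal of Theoretical Biology}, 298, 2012.

\bibitem[Zhang et~al.(2021)]{zhang21}
Y.~Zhang, G.~Niu, and M.~Sugiyama. Learning noise transition matrix from only noisy labels via total variation regularization. In \emph{ICML}, 2021.

\end{thebibliography}

\end{document}
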